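\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{formula}[theorem]{Formula}

\newcommand{\D}{\mathtt{D}}
\newcommand{\Dtrv}{\D^{\mathtt{trv}}}
\newcommand{\Dstd}{\D^{\mathtt{std}}}
\newcommand{\Drrs}{\D^{\mathtt{rrs}}}
\newcommand{\lo}{\mathtt{LEV}\text{-}\mathtt{ORD}}
\newcommand{\Dord}[1]{{#1}\text{-}\mathtt{ORD}}
\newcommand{\Sys}[3]{\mathtt{QCDCL}^{#1}(#2,#3)}
\newcommand{\CP}{\mathtt{CubePol}}
\newcommand{\NoCube}{\mathtt{No}\text{-}\mathtt{Cube}}
\newcommand{\CubeLD}{\mathtt{Cube}\text{-}\mathtt{LD}}
\newcommand{\CubeD}[1]{\mathtt{Cube}\text{-}{#1}}
\newcommand{\LDQDRes}{\mathtt{LDQ}(\D)\text{-}\mathtt{Res}}
\newcommand{\LDQTerm}{\mathtt{LDQ}\text{-}\mathtt{TermRes}}
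\newcommand{\QDTerm}{\mathtt{Q}(\D)\text{-}\mathtt{TermRes}}
\newcommand{\redD}{\mathtt{red}\text{-}\D}
\newcommand{\var}{\mathtt{var}}
\newcommand{\Gate}{\mathtt{Gate}}

\title{A Counting Proof that Dependency-Ordered Decisions\\
Can Shorten QCDCL Refutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Quantified Conflict Driven Clause Learning (QCDCL) normally decides variables
in the order of the quantifier prefix. Choudhury and Mahajan showed that
relaxing this order by the standard or the reflexive resolution path dependency
scheme gives an exponentially stronger proof system. This holds with or without
cube learning, and whether propagation and learning use one of these two
schemes or the trivial one. Their proof rests on Haken's resolution lower bound
for the pigeonhole principle.

We prove the same theorem directly from the definitions. One formula, with
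$4n+6$ clauses and a single universal variable, covers all cases. Two trails
refute it under the relaxed order. Under the prefix order, a refutation must
visit all $2^n$ assignments to the outermost block. Small changes to the
formula also give short proofs of two further separations of Choudhury and
Mahajan.
\end{abstract}

\section{Introduction}

Conflict driven clause learning is the basis of modern SAT solving. Its
extension QCDCL \cite{ZM02} is a leading method for evaluating Quantified
Boolean Formulas (QBFs). To study what this method can achieve, Beyersdorff and
B\"ohm \cite{BB23} modelled its runs as proofs in a proof system. B\"ohm, Peitl
and Beyersdorff \cite{BPB24a} added cube learning to the model.

A basic QCDCL solver makes its decisions block by block along the quantifier
prefix. This is the policy $\lo$. A dependency scheme identifies ordering
constraints in the prefix that can be ignored. The trivial scheme $\Dtrv$
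ignores none; the standard scheme $\Dstd$ \cite{SS09} and the reflexive
resolution path scheme $\Drrs$ \cite{SS16} ignore successively more.

Choudhury and Mahajan \cite{CM25}, extending \cite{CM24}, defined systems in
which a scheme $\D_1$ governs decisions (the policy $\Dord{\D_1}$), a scheme
$\D_2$ governs propagation and learning, and one of three policies governs
cubes. Their main separation \cite[Theorem~3.14]{CM25} says that $\Dord{\D_1}$
is strictly stronger than $\lo$, for $\D_1\in\{\Dstd,\Drrs\}$, for
$\D_2\in\{\Dtrv,\Dstd,\Drrs\}$, and for every cube policy.

Their proof places a small contradiction behind pigeonhole formulas, so that
level-ordered trails never reach it. It appeals to Lonsing's thesis
\cite{Lon12} and to \cite[Lemma~5]{CM24}, and in each case the exponential
bound comes from Haken's theorem \cite{Hak85}. That theorem deals with all
resolution refutations. The separation needs much less, since only the
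refutations that a level-ordered solver can find have to be long.

Our contributions are the following.

\medskip\noindent\textbf{An elementary proof of the advantage of
$\Dord{\D}$:}
We prove the separation in all eighteen cases at once, using no earlier lower
bound; Theorem~\ref{thm:main}. In place of the pigeonhole formulas we use a
formula that has a linear-size refutation, but from which a level-ordered
solver can learn only three kinds of clauses. Listing them shows that $2^n$
trails are needed; Lemma~\ref{lem:hard}.

\medskip\noindent\textbf{Companion results:}
For the same three schemes, variants of the formula show that long-distance
resolution is strictly stronger than the $\Dord{\D}$ systems, and that cube
learning strictly strengthens the $\lo$ systems; Theorems~\ref{thm:ldq}
and~\ref{thm:cube}. In \cite{CM25}, both are derived from the gauge theorem of
\cite{BB23g}. We also include a short proof of refutational completeness, and
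of the reduction of soundness to that of the underlying resolution calculi;
Theorem~\ref{thm:sc}. The incomparability results of \cite{CM25} are not
treated here.

\medskip
Several ideas come from earlier work. Hiding an easy contradiction behind a
hard formula is due to Lonsing \cite{Lon12}, and our contradiction is
essentially the one in \cite{CM24}. The hard part has the shape of the Equality
formulas \cite{BBH19}. That a universal variable can block propagation between
an outer and an inner block was used by Janota \cite{Jan16}, and was developed
into the $XT$-property \cite{BB23} and the gauge method \cite{BB23g}. Adding a
copy with the universal variable negated, to rule out cubes, follows the
$\mathtt{MirrorCR}$ formulas of \cite{BPB24b}. The gauge method is the closest
precursor: for $\Dtrv$ it gives a bound of $2^{\Omega(n)}$ for the hard part of
our formula, by way of a general transformation of QCDCL refutations. What we
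add is a formula for which a direct count replaces that theory, uniformly for
the three schemes.

\paragraph*{Organisation of the paper:}
Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main}
contains the whole proof of the main theorem. Section~\ref{sec:more} gives the
companion results, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

The definitions are those of \cite{CM25}. A QBF consists of a quantifier prefix
and a matrix, which is a set of non-tautological clauses. Clauses, cubes and
partial assignments are viewed as sets of literals. The empty clause is
$\square$. If an assignment $\sigma$ does not satisfy a clause $C$, then
$C|_\sigma$ is $C$ without the literals that $\sigma$ falsifies.

A proof system \emph{simulates} another if proofs in the latter can be
translated into it with polynomial growth in size. It \emph{$p$-simulates} the
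other if the translation takes polynomial time. It is \emph{strictly stronger}
if it $p$-simulates the other and is not simulated by it.

\subsection{Dependency schemes}

The relation $\Dtrv$ consists of the pairs $(x,y)$ of oppositely quantified
variables with $y$ to the right of $x$. A dependency scheme $\D$ selects a
subset of $\Dtrv$, computed from the input formula. If $(x,y)\in\D$, we say
that $y$ \emph{depends on} $x$. Let $(x,y)\in\Dtrv$.
\begin{itemize}
\item The pair is in $\Dstd$ if some sequence of clauses leads from an
  occurrence of the variable $x$ to an occurrence of the variable $y$, with
  consecutive clauses sharing an existential variable to the right of $x$.
\item The pair is in $\Drrs$ if resolution paths lead from $x$ to one literal
  on $y$, and from $\bar x$ to the other. A resolution path from $a_1$ to $b_k$
  consists of clauses $C_1,\dots,C_k$ and literals $a_j,b_j\in C_j$ with
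  $\var(a_j)\ne\var(b_j)$, such that for $j<k$ the literal $a_{j+1}=\bar b_j$
  is existential and to the right of $x$.
\end{itemize}
Thus $\Drrs\subseteq\Dstd\subseteq\Dtrv$. The \emph{reduction} $\redD(C)$ of a
clause $C$ deletes each universal literal on whose variable no existential
variable of $C$ depends. Reduction of cubes is dual.

\subsection{The QCDCL proof systems}

A derivation in $\Sys{\mathtt{ORD}}{\D}{\CP}$ is a sequence of trails. From
each trail one clause or cube is learnt, and it is available to all later
trails. A refutation ends by learning $\square$, and a verification by learning
the empty cube.

\paragraph*{Trails.}
A trail is an assignment built one literal at a time. Let $\sigma$ be the part
built so far. A clause $C$ not satisfied by $\sigma$ is \emph{conflicting} if
$\redD(C|_\sigma)=\square$. It is \emph{unit} if $\redD(C|_\sigma)$ is a single
existential literal $p$. We call all other clauses \emph{idle}. A conflicting
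clause ends the trail. A unit clause \emph{propagates} $p$, and is then the
\emph{antecedent} of $p$.

A literal may be \emph{decided} only when there is no conflict and nothing to
propagate. Under $\lo$, all blocks to the left of its variable must already be
assigned. Under $\Dord{\D'}$, all variables on which it depends in $\D'$ must
already be assigned. Decisions are written in boldface.

\paragraph*{Clause learning.}
Set $E=\redD(C)$, where $C$ is the conflicting clause, and scan the trail
backwards. On reaching a propagated existential literal $p$ with $\bar p\in E$,
resolve $E$ with the reduced antecedent of $p$, and replace $E$ by the reduced
resolvent. Any value taken by $E$ may be learnt.

Each existential literal of a conflicting clause or an antecedent, other than
the propagated literal itself, was falsified earlier in the trail. This gives
the following.

\begin{observation}\label{obs:scan}
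Every existential literal of $E$ is false on the trail. If its complement was
propagated, then the scan has not yet passed that complement.
\end{observation}

\paragraph*{Cube learning.}
The policy $\CP$ is one of $\NoCube$, $\CubeLD$ and $\CubeD{\D}$. The first
forbids cubes. Under the other two, from a complete trail that satisfies all
clauses and no cube, one may take a subset that still satisfies all clauses,
reduce it, and learn it as a cube. Learnt cubes then behave dually to clauses.
In particular, a unit cube propagates the complement of its remaining universal
literal. The policy $\CubeLD$ uses $\Dtrv$ for cubes. The policy $\CubeD{\D}$
uses $\D$, and omits every resolution step that would give a contradictory
cube. Since the first cube must come from a satisfying trail, we have:

\begin{observation}\label{obs:nocube}
If the matrix is unsatisfiable, then no cube is ever learnt.
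\end{observation}

\section{The advantage of $\Dord{\D}$ over $\lo$}\label{sec:main}

\subsection{A New Formula}

\begin{formula}\label{for:gate}
Let $X=\{x_1,\dots,x_n\}$ and $T=\{t_1,\dots,t_n\}$. The formula $\Gate_n$ has
the prefix $\exists X\;\forall u\;\exists T\,z_1\,z_2$ and the matrix
$F_n(u)\cup F_n(\bar u)\cup Z$, where
\begin{align*}
F_n(v)&=\{\,x_i\vee v\vee t_i,\ \ \bar x_i\vee v\vee t_i \;:\; i\in[n]\,\}
        \ \cup\ \{\,v\vee\bar t_1\vee\dots\vee\bar t_n\,\},\\
Z&=\{\,z_1\vee z_2,\ \ z_1\vee\bar z_2,\ \ \bar z_1\vee z_2,\ \
       \bar z_1\vee\bar z_2\,\}.
\end{align*}
\end{formula}

There are two easy ways to refute this formula: use $Z$, or resolve the pairs
of clauses in $F_n(u)$ on the variables $x_i$. A level-ordered solver can do
neither. The variable $u$ keeps $F_n(u)$ and $F_n(\bar u)$ idle until all of
$X$ is assigned. Once $u$ is decided, a conflict arises before $z_1$ or $z_2$
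can be decided.

\begin{proposition}\label{prop:dep}
The following hold for $\Gate_n$.
\begin{enumerate}
\item[(a)] Under $\Dstd$ and $\Drrs$, the variable $z_1$ depends on no
  variable.
\item[(b)] Under $\Dtrv$, $\Dstd$ and $\Drrs$, every $t_i$ depends on $u$.
  Hence a clause with a literal on $u$ and a literal on $T$ is idle as long as
  $u$ and all of $T$ are unassigned.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) holds because $Z$ shares no variable with the other clauses. For (b),
one clause contains $u$ and $t_i$, and another contains $\bar u$ and
$\bar t_i$. These are one-clause resolution paths, so $(u,t_i)\in\Drrs$.
Reduction therefore cannot delete a literal on $u$ while a literal on $T$ is
present.
\end{proof}

\begin{lemma}\label{lem:easy}
For $\D_1\in\{\Dstd,\Drrs\}$, $\D_2\in\{\Dtrv,\Dstd,\Drrs\}$ and every cube
policy, $\Gate_n$ has a refutation in $\Sys{\Dord{\D_1}}{\D_2}{\CP}$ with two
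trails of constant length.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:dep}, all clauses are idle at the start, and $z_1$ may
be decided. The trail $(\mathbf{z_1},z_2,\square)$ resolves
$\bar z_1\vee\bar z_2$ with $\bar z_1\vee z_2$, and we learn $\bar z_1$. The
trail $(\bar z_1,z_2,\square)$ then resolves $z_1\vee\bar z_2$ with
$z_1\vee z_2$ and with $\bar z_1$, and we learn $\square$.
\end{proof}

We now come to the lower bound.

\begin{lemma}\label{lem:hard}
For $\D_2\in\{\Dtrv,\Dstd,\Drrs\}$ and every cube policy, each refutation of
$\Gate_n$ in $\Sys{\lo}{\D_2}{\CP}$ has at least $2^n$ trails.
\end{lemma}
\begin{proof}
The matrix is unsatisfiable, so by Observation~\ref{obs:nocube} there are no
cubes. Take a derivation with fewer than $2^n$ trails, and fix a total
assignment $\alpha$ to $X$ that is contained in none of them. Call a clause
\begin{itemize}
\item \emph{short} if it is $x_i\vee v\vee t_i$ or $\bar x_i\vee v\vee t_i$,
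  with $v\in\{u,\bar u\}$;
\item \emph{long} if it is $v\vee\ell_1\vee\dots\vee\ell_n$, with
  $v\in\{u,\bar u\}$, each $\ell_i\in\{x_i,\bar x_i,\bar t_i\}$, and
  $\ell_i=\bar t_i$ for at least one $i$;
\item \emph{outer} if all its variables are in $X$ and $\alpha$ satisfies it.
\end{itemize}
We claim that every learnt clause is short, long or outer. As $\square$ is none
of these, the lemma follows. Consider a trail, and assume the claim for all
earlier trails.

\smallskip\noindent\textbf{Step 1: before $u$ is decided.}
While only variables of $X$ are assigned, the clauses of $Z$ are idle. So are
the short and long clauses, by Proposition~\ref{prop:dep}(b). Hence the trail
assigns only variables of $X$, until either an outer clause is conflicting, or
$X$ is fully assigned and $u$ is decided. Every propagated literal on $X$ has
an outer antecedent, and a resolvent of outer clauses is outer. So once the
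clause $E$ of the learning procedure is outer, it stays outer. We may therefore
assume that $u$ is decided and that the conflicting clause is not outer.

\smallskip\noindent\textbf{Step 2: after $u$ is decided.}
Let $\beta\ne\alpha$ be the assignment to $X$ on the trail, and let $v$ be the
false literal on $u$. What remains of $F_n(v)$ is
\[ t_1,\quad\dots,\quad t_n,\quad \bar t_1\vee\dots\vee\bar t_n . \]
Under any partial assignment to $T$, one of these clauses is unit or
conflicting. So there is no further decision, $Z$ stays idle, and the trail
ends with propagated literals on $T$ and a conflict. These antecedents and the
conflicting clause are short or long. They were not satisfied when used, so
they contain $v$, and $\beta$ falsifies their literals on $X$.

\smallskip\noindent\textbf{Step 3: learning.}
Reduction does not change short or long clauses. Among them, only short clauses
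contain $t_i$, and only long clauses contain $\bar t_i$. So each resolution on
$t_i$ takes a long clause and replaces $\bar t_i$ by the literal on $x_i$ that
$\beta$ falsifies. The result is long if some $\bar t_j$ remains. By
Observation~\ref{obs:scan}, the last $\bar t_j$ is replaced before the scan
passes $u$. At that point $v$ is reduced, and $E$ consists of all $n$ literals
that $\beta$ falsifies. Since $\alpha\neq\beta$, this clause is outer, and by
Step~1 so are all later values of $E$.
\end{proof}

\subsection{Strength of the $\Dord{\D}$ systems}

\begin{theorem}[{\cite[Theorem~3.14]{CM25}}]\label{thm:main}
Let $\D_1\in\{\Dstd,\Drrs\}$, $\D_2\in\{\Dtrv,\Dstd,\Drrs\}$ and
$\CP\in\{\NoCube,\CubeLD,\CubeD{\D_2}\}$. Then $\Sys{\Dord{\D_1}}{\D_2}{\CP}$
is strictly stronger than $\Sys{\lo}{\D_2}{\CP}$, and the separation is
exponential.
\end{theorem}
\begin{proof}
Since $\D_1\subseteq\Dtrv$, every decision allowed by $\lo$ is allowed by
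$\Dord{\D_1}$. So the identity map is a $p$-simulation. The formulas $\Gate_n$
have $O(n)$ literal occurrences, and Lemmas~\ref{lem:easy} and~\ref{lem:hard}
give the separation.
\end{proof}

\section{Companion results}\label{sec:more}

\subsection{Soundness and completeness}

The calculus $\LDQDRes$ derives clauses from the matrix by $\D$-reduction and
by resolution on existential pivots. A resolvent may not contain complementary
existential literals. A universal variable may occur with opposite signs in the
two premises only if the pivot does not depend on it.

The dual calculus for $\Dtrv$ is $\LDQTerm$; its axioms are the
non-contradictory cubes that satisfy the matrix. The dual calculus for $\D$
with contradictory cubes forbidden is $\QDTerm$.

The following known results are used only in Theorem~\ref{thm:sc}. If $\D$ is
\emph{normal} in the sense of \cite{PSS19}, as $\Dtrv$, $\Dstd$ and $\Drrs$
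are, then $\LDQDRes$ derives $\square$ only from false formulas \cite{PSS19}.
The calculus $\LDQTerm$ derives the empty cube only from true formulas
\cite{BJ12}. The same holds for $\QDTerm$ when $\D\in\{\Dtrv,\Dstd,\Drrs\}$
\cite{SS16}.

The next two proofs are condensed forms of the standard arguments; compare
\cite[Section~3]{BB23}.

\begin{lemma}\label{lem:valid}
For every scheme $\D$ and all decision and cube policies, each step of clause
learning is valid in $\LDQDRes$.
\end{lemma}
\begin{proof}
We maintain that the unscanned part of the trail does not satisfy $E$. This
holds at the start. Consider a resolution on $p$ with antecedent $A$, and let
$\sigma$ be the part of the trail before $p$. Then $\sigma$ satisfies neither
$E$ nor $A$, so it does not satisfy the resolvent.

By Observation~\ref{obs:scan}, the resolvent has no complementary existential
literals. Suppose a universal variable $w$ has opposite signs in $E$ and $A$.
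Then $\sigma$ leaves $w$ unassigned, as otherwise it would satisfy one of them.
So $w$ was deleted from $A|_\sigma$ by reduction, which means
$(w,\var(p))\notin\D$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3.13]{CM25}}]\label{thm:sc}
Let $\D'$ and $\D$ be dependency schemes, with $\D$ normal. For every cube
policy, $\Sys{\Dord{\D'}}{\D}{\CP}$ refutes exactly the false formulas. With
$\CubeLD$ it verifies only true formulas. The same holds with $\CubeD{\D}$,
provided $\QDTerm$ is sound.
\end{theorem}

The final proviso is not in the statement of \cite[Theorem~3.13]{CM25}, but the
proof given there also relies on it.

\begin{proof}
Soundness of refutations follows from Lemma~\ref{lem:valid}. For verifications,
use the dual of that lemma under $\CubeLD$. Under $\CubeD{\D}$, all steps are
$\QDTerm$ steps by definition.

For completeness, take a false formula and learn no cubes. Build a $\lo$ trail,
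deciding universal variables by a winning strategy for the universal player.
This trail cannot satisfy the matrix, so it ends in a conflict. Stop the scan
as soon as it reaches an existential decision $d$ with $\bar d\in E$.

If this never happens, the final $E$ has no existential literal by
Observation~\ref{obs:scan}, and so it is $\square$. Otherwise, let $\sigma$ be
the part of the trail before $d$. It does not satisfy $E$, by the proof of
Lemma~\ref{lem:valid}. It falsifies every existential literal of $E$ except
$\bar d$, and it assigns every universal variable to the left of $\var(d)$.
Thus $E$ is unit under $\sigma$. Since $d$ was decided, $E$ is a new clause,
and we learn it. There are finitely many clauses, so repeating this eventually
yields $\square$.
\end{proof}

\subsection{Two more strength relations}

\begin{theorem}[{\cite[Theorem~3.15]{CM25}}]\label{thm:ldq}
For $\D\in\{\Dtrv,\Dstd,\Drrs\}$ and every cube policy, $\LDQDRes$ is strictly
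stronger than $\Sys{\Dord{\D}}{\D}{\CP}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:valid} gives the $p$-simulation. For the separation, delete $Z$,
$z_1$ and $z_2$ from $\Gate_n$. The matrix is still unsatisfiable, so there are
no cubes and $u$ is never propagated. Each $t_i$ still depends on $u$. Also $u$
depends on each $x_i$, through the clauses $x_i\vee u\vee t_i$ and
$\bar x_i\vee\bar u\vee t_i$. Hence $\Dord{\D}$ allows the same decisions as
$\lo$, and the proof of Lemma~\ref{lem:hard} shows that $2^n$ trails are
needed.

In $\LDQDRes$, resolve on each $x_i$ to obtain $u\vee t_i$. Resolve these $n$
clauses in turn with $u\vee\bar t_1\vee\dots\vee\bar t_n$ to obtain $u$, and
reduce it to $\square$.
\end{proof}

For a system $\mathtt{P}$, the system $\D_1+\mathtt{P}$ first replaces each
input clause by its $\D_1$-reduction, and then proceeds as $\mathtt{P}$.

\begin{theorem}[{\cite[Theorem~4.16]{CM25}}]\label{thm:cube}
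Let $\D_1,\D_2\in\{\Dtrv,\Dstd,\Drrs\}$ and $\CP\in\{\CubeLD,\CubeD{\D_2}\}$.
Then $\D_1+\Sys{\lo}{\D_2}{\CP}$ is strictly stronger than
$\D_1+\Sys{\lo}{\D_2}{\NoCube}$.
\end{theorem}
\begin{proof}
The identity map is a $p$-simulation. For the separation, take the prefix
$\exists X\,\forall u\,\exists T$ and the matrix $F_n(u)\cup\{K\}$, where
$K=\bar u\vee t_1\vee\dots\vee t_n$. Write
$B_k=u\vee\bar t_1\vee\dots\vee\bar t_k$. The clauses $B_n$ and $K$ show that
$(u,t_i)\in\Drrs$ for all $i$. So preprocessing changes nothing, and
Proposition~\ref{prop:dep}(b) still holds.

Without cubes, repeat the proof of Lemma~\ref{lem:hard}, allowing only $v=u$ in
short and long clauses. The clause $K$ is idle unless $u$ is set to true. In
that case all other clauses are satisfied, and $K$ alone cannot cause a
conflict, so nothing is learnt. Hence $2^n$ trails are needed.

With cubes, first set all variables to true. The subset $\{u,t_1\}$ satisfies
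the matrix and reduces to the cube $u$, which we learn. It propagates $\bar u$
at the start of each later trail. For $k=n,\dots,1$, use the trail
\[ (\bar u;\ \mathbf{x_1},t_1;\ \dots;\ \mathbf{x_{k-1}},t_{k-1},\
   \bar t_k,\ x_k,\ \square). \]
Here $B_k$ propagates $\bar t_k$, the clause $x_k\vee u\vee t_k$ propagates
$x_k$, and $\bar x_k\vee u\vee t_k$ is conflicting. Two resolution steps give
$B_{k-1}$, which we learn; for $k=1$ it reduces to $\square$. This refutation
has $n+1$ trails.
\end{proof}

\section{Conclusions}\label{sec:concl}

The advantage of $\Dord{\Dstd}$ and $\Dord{\Drrs}$ over $\lo$ does not require
any formula that is hard for resolution. One universal variable is enough to
make a level-ordered solver enumerate the outermost block.

The lower bound for $\Dord{\D}$ in Theorem~\ref{thm:ldq} works because the
scheme finds no independence in that formula. It therefore does not answer the
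question, raised in \cite{CM25}, of finding lower bound techniques specific to
$\Dord{\D}$.

\end{document}
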